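# The Price of Many Classes in Realizable Semi-supervised Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for domain adaptation suggest that source labels can replace target labels once the marginal distributions and the labeling functions are aligned. We determine how far this holds for noiseless, realizable problems with $K\ge 64$ labels, in the worst case over hypothesis classes of Natarajan dimension $d$. Suppose that the $\mathcal H\Delta\mathcal H$-divergence is zero, the labeling functions coincide, and at most $d/(2000\epsilon)$ target labels are available. Without unlabeled data, reaching target error $\epsilon\le 1/4$ with constant probability takes $\Theta(d\log K/\epsilon)$ source examples. With unlimited unlabeled target data it takes
$$\Theta\Big(\frac{d\log K}{\epsilon\,\log\log K}\Big).$$
The lower bounds hold for all learners, on a class that is learnable from $O(d/\epsilon)$ target labels alone. The second upper bound comes from a new algorithm that uses the target data only to measure distances between hypotheses. For $\epsilon\ge 1/K$, our bounds match up to universal constants for every amount of unlabeled data and every alignment error up to $\epsilon/20$.

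## 1. Introduction

In semi-supervised domain adaptation (Semi-DA), a learner receives many labeled source examples, unlabeled target examples, and a few labeled target examples. Li et al. [1] bound the target error of a binary classifier by its empirical errors, noise and sampling terms, and two alignment terms. One alignment term is the $\mathcal H\Delta\mathcal H$-divergence between the marginals. The other is the distance between the optimal predictors. Their algorithm, LIRR, aims to remove both by making the pair (label, representation) independent of the domain. When the alignment and noise terms vanish, their analysis lets a source sample stand in for a supervised one. They leave the multi-class case open, and suggest that it should amount to replacing the VC dimension by the Natarajan dimension.

Uniform convergence is known to lose a factor $\log K$ when there are $K$ labels [7]. In supervised learning, however, a better algorithm can sometimes avoid this loss entirely [8]. We therefore ask: *when both invariances hold, how many source examples does the best algorithm need?*

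Our contributions are as follows.

- We prove a lower bound for all learners (Theorem 4.1). It holds even when the LIRR invariance condition is satisfied exactly by *every* member of the class. Thus no guarantee on the source sample size can depend only on the accuracy and the Natarajan or Daniely–Shalev-Shwartz (DS) dimension.
- We give an algorithm that uses unlabeled target data to save a factor of up to $\log\log K$ over the classical $d\log K$ dependence, for every class, in the realizable setting (Theorem 4.2).
- We show that this saving is optimal. For $\epsilon\ge1/K$ we determine its dependence on the unlabeled sample size and the alignment error (Corollary 4.3).

## 2. Related Work

### 2.1 Domain Adaptation

The $\mathcal H\Delta\mathcal H$-divergence appears in [2], and its extension to general losses, the discrepancy, in [3]. The bound of [1] builds on [4]. Ben-David and Urner [5] show that adaptation can be hard at zero divergence, but in their example no hypothesis fits both domains. In ours, one hypothesis is perfect on both. Hanneke and Kpotufe [6] give minimax transfer rates for binary labels, where the dependence studied here does not arise.

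### 2.2 Multi-class Learning

Supervised learnability is characterized by the DS dimension [9], and the optimal realizable sample complexity is linear in it [10]. Daniely and Shalev-Shwartz [8] show that proper learners, whose outputs lie in the class, can fail on learnable classes. Our hard class is a variant of the Cantor class of [7, 8]. Asilis et al. [11] extend this failure to finite aggregations of proper learners. They also analyze majority votes, building on [12], and obtain a supervised bound that gives $O(d\log K/\epsilon)$.

These lower bounds restrict the learner. Moreover, the obstacle to proper learning disappears when the marginal of the labeled data is known [13]. Our lower bound has no restriction on the learner, and it persists when the target marginal is known.

Our upper bound borrows three tools: one-inclusion prediction for partial concepts [14, 15], conditioning on the error region of an earlier classifier [16, 17], and exponential weights [18]. The use of the Natarajan dimension on short lists of labels appears in [9].

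## 3. Preliminaries

### 3.1 Multi-class Hypotheses

Let $\mathcal X$ be countable, $|\mathcal Y|=K$ and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. The *Natarajan dimension* is the largest number of points that can each be assigned two distinct labels so that $\mathcal H$ realizes every choice between them. The *DS dimension* is the largest number of points on which $\mathcal H$ realizes a nonempty set of patterns with the following property: for each pattern and each coordinate, another pattern in the set differs from it in exactly that coordinate. It is at least the Natarajan dimension.

For distributions $P,Q$ on $\mathcal X$, write
$$\rho_P(g,h)=P(g\ne h),\qquad d_{\mathcal H\Delta\mathcal H}(P,Q)=\sup_{g,h\in\mathcal H}|\rho_P(g,h)-\rho_Q(g,h)|.$$
Logarithms are natural, and $C,C_0,C_1$ denote universal constants.

### 3.2 Semi-supervised Domain Adaptation

**Definition 3.1.** A task consists of a source marginal $P$, a target marginal $Q$, and labeling functions $f_S,f_T\in\mathcal H$. It is *$\alpha$-aligned* if
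$$d_{\mathcal H\Delta\mathcal H}(P,Q)+\min\{\rho_P(f_S,f_T),\rho_Q(f_S,f_T)\}\le\alpha .$$

These are the two alignment terms of [1] for the 0–1 loss. Write $\mathrm{er}(h)=\rho_P(h,f_S)$ and $\mathrm{er}_T(h)=\rho_Q(h,f_T)$. In an $\alpha$-aligned task,
$$\rho_Q(f_S,f_T)\le\alpha,\qquad \mathrm{er}_T(h)\le \mathrm{er}(h)+2\alpha\quad\text{for all }h\in\mathcal H.\tag{1}$$

A learner knows $\mathcal H,\epsilon,\alpha$. It receives independent samples of $n$ labeled source, $k$ unlabeled target and $m$ labeled target examples. The value $k=\infty$ means that it is given $Q$. It may be randomized and may output any function $\hat h$. It *succeeds* if $\mathrm{er}_T(\hat h)\le\epsilon$ with probability at least $2/3$ on every $\alpha$-aligned task.

Let $n^*=n^*(d,K,\epsilon,\alpha,k,m)$ be the least $n$ for which every $K$-label class of Natarajan dimension at most $d$ has a successful learner.

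## 4. Sample Complexity Bounds for Semi-supervised Domain Adaptation

Throughout, $d\ge1$, $K\ge64$ and $0<\epsilon\le1/4$. With the convention $\epsilon/0=\infty$, put
$$N=\frac{d\log K}{\epsilon},\qquad R=\min\Big\{\log K,\ \frac\epsilon\alpha,\ \frac kN\Big\},$$
$$N'=\frac{d\log (K/\epsilon)}{\epsilon},\qquad R'=\min\Big\{\log K,\ \frac\epsilon\alpha,\ \frac k{N'}\Big\}.$$

**Theorem 4.1 (Lower bound).** There is a $K$-label class $\mathcal H$, with Natarajan and DS dimension $d$, such that:

1. Some learner succeeds from $m\ge 2d/\epsilon$ target labels alone.
2. For every $\alpha\ge0$ and $0\le k\le\infty$, no learner succeeds if
$$m\le\frac{d}{2000\,\epsilon}\qquad\text{and}\qquad n\le\frac{N}{2000\log(2+R)}.$$
3. The tasks proving part 2 have $f_S=f_T$. When $\alpha=0$, the joint law of $(g(X),h(X))$ is the same in both domains for all $g,h\in\mathcal H$.

**Theorem 4.2 (Upper bound).** If $\alpha\le\epsilon/20$, then for all $k$ and $m$,
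$$n^*\le \frac{C N}{\log(2+R')}.$$

**Corollary 4.3.** Let $\alpha\le\epsilon/20$ and $m\le d/(2000\epsilon)$. Assume that $\epsilon\ge1/K$, or $k\le N$, or $k\ge N'\log K$. Then, with universal constants,
$$n^*=\Theta\left(\frac{d\log K}{\epsilon\,\log\big(2+\min\{\log K,\ \epsilon/\alpha,\ k/N\}\big)}\right).$$

Indeed, the three cases give $R/2\le R'\le R$, $R'\le R\le1$ and $R'=R$, respectively.

**Remark 4.1.** Let $D$ be the domain index. Taking $g=f_S$ in part 3 gives $I(D;Y,Z)=0$ for every representation $Z=h(X)$ with $h\in\mathcal H$. This is the independence that LIRR seeks. Part 3 also makes the discrepancy of [3] zero for every loss.

**Remark 4.2.** The bounds of [1–4] add the alignment error to a sampling term. The optimal error does not have this form. Take $k=\infty$, $m=0$, $n\ge Cd\log K$ and $\epsilon_0=d\log K/(n\log\log K)$. At $\alpha=0$, error $O(\epsilon_0)$ is attainable. At $\alpha=\epsilon_0$, Theorem 4.1 forces error $\Omega(\epsilon_0\log\log K/\log\log\log K)$ as $K\to\infty$.

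## 5. Learning from Invariant Distances

Write $f=f_S$ and $\rho=\rho_P$. For $g,h\in\mathcal H$, define
$$\mathrm{gain}(g,h)=P(g\ne f,\ h=f),\quad \mathrm{lost}(g,h)=P(g=f,\ h\ne f),\quad \mathrm{same}(g,h)=P(g=h\ne f).$$
Splitting according to which of $g,h$ is correct gives
$$\rho(g,h)=\mathrm{er}(g)+\mathrm{lost}(g,h)-\mathrm{same}(g,h)=\mathrm{er}(h)+\mathrm{gain}(g,h)-\mathrm{same}(g,h).\tag{2}$$

### 5.1 Information Theoretic Interpretation

This subsection is motivation and is not used in the proofs. Under alignment, unlabeled target data reveal $\rho$. Suppose that the task is random, $g$ is a posterior sample of $f$, and $h$ is a posterior sample after one more batch. Then $h$ and $f$ are equally far from $g$ on average, so by (2), "lost" and "same" have equal means.

A batch whose size does not depend on $K$ makes "same" small, because that event involves only two labels at each point. Hence "lost" is small. The errors telescope over rounds, so "gain" is usually small too. This means that where $g$ errs, the posterior gives the true label a small probability $p$. Each example in that region then supplies $\log(1/p)$ of the $O(d\log K)$ nats to be learned. The sample size allows $1/p$ to be a power of $\log K$.

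### 5.2 Algorithm Design

The algorithm halves its error bound in stages. A stage has a scale $\eta\in(0,1]$, a precision $\gamma$ and an integer confidence parameter $\ell\ge1$. It is given $g_1\in\mathcal H$ with $\mathrm{er}(g_1)\le4\eta$, and a pseudometric $\hat\rho$ satisfying
$$|\hat\rho(g,h)-\rho(g,h)|\le\gamma\,(\eta+\rho(g,h))\qquad\text{for all }g,h\in\mathcal H.\tag{3}$$
Set
$$L=C_1\ell d\log K,\quad p=1000\gamma,\quad \Lambda=pL,\quad \beta=\frac{2L}\eta,\quad b=\Big\lceil\frac{24\Lambda}{\eta\log(1/\gamma)}\Big\rceil,\quad t_0=\Big\lceil\frac{18}p\Big\rceil+1.$$
A *batch* consists of $b$ fresh source examples.

**Step 1 (Localize).** Draw a batch. For each positive multiple $r\le5\eta$ of $\gamma\eta$, let $\mathcal H_r$ consist of the hypotheses that are consistent with the batch and satisfy $\hat\rho(g_1,h)\le r$. Let $G_r$ be a $55\gamma\eta$-net of $(\mathcal H_r,\hat\rho)$ of size at most $e^{L/2}$. If $\mathcal H_r$ is empty or has no such net, put $G_r=\{g_1\}$. Let $\pi_1$ be uniform on $G=\bigcup_rG_r$.

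**Step 2 (Reweight).** For $t=1,\dots,t_0$, draw a batch. Let $V_t$ consist of the members of $G$ with empirical error at most $130\gamma\eta$ on it. Put
$$\pi_{t+1}(h)\ \propto\ \pi_t(h)\,\mathbf 1[h\in V_t]\,e^{-\beta\hat\rho(g_t,h)},\tag{4}$$
and draw $g_{t+1}\sim\pi_{t+1}$. End the loop early if all weights vanish.

**Step 3 (Select).** Draw a batch and return the iterate $g_t$ with the fewest mistakes on it.

**Proposition 5.1.** There are universal constants $C_1$ and $\gamma_0>0$ with the following property. Let $\mathcal H$ have Natarajan dimension at most $d$, and let $(\log K)^{-1/6}\le\gamma\le\gamma_0$. Then a stage uses at most $C\ell d\log K/(\eta\log(1/\gamma))$ source examples. With probability at least $1-10^{-\ell}$, it returns $g\in\mathcal H$ with $\mathrm{er}(g)\le2\eta$.

## 6. Conclusion

With many classes, exact alignment does not make source and target labels interchangeable. In the realizable setting with few target labels, the worst-case source sample size exceeds $d/\epsilon$ by a factor of order $\log K$. Unlimited unlabeled target data reduce this factor to order $\log K/\log\log K$, and no algorithm reduces it further.

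## Appendix A. Proof

### A.1 Proof of the lower bound

Let $M=K-1$ and $\mathcal Y=\{0,\dots,M\}$. An input is a triple $(j,A,\sigma)$, where $j\in[d]$ is a *block*, $A\subseteq[M]$, and $\sigma$ is a permutation of $\mathcal Y$. The class consists of the functions
$$h_\theta(j,A,\sigma)=\begin{cases}\sigma(0)&\theta_j\in A,\\ \sigma(\theta_j)&\theta_j\notin A,\end{cases}\qquad\theta\in[M]^d.$$

**Lemma A.1.** This class has Natarajan and DS dimension $d$, and it satisfies part 1 of Theorem 4.1.

*Proof.* The points $(j,\emptyset,\mathrm{id})$ are Natarajan-shattered. Any label other than $\sigma(0)$ determines $\theta_j$, and hence all labels in block $j$. Suppose that a DS-shattered set contained two points of one block. Every witnessing pattern would then take the label $\sigma(0)$ of the first point, since otherwise it would have no neighbor in the second coordinate. But then no pattern has a neighbor in the first coordinate. So both dimensions equal $d$.

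For part 1, predict $\sigma(0)$ in block $j$ unless a training label has revealed $\theta_j$. Let $a_j$ be the target mass of the revealing points of block $j$. The expected error is $\sum_ja_j(1-a_j)^m\le d/(em)$, and Markov's inequality applies. ∎

**The tasks.** Fix $\theta$ and put $f_S=f_T=h_\theta$. In both domains, $j$ and $\sigma$ are independent and uniform. With probability $1-4\epsilon$, set $A=[M]$. Otherwise the example is *active*, and $A$ is drawn from a law that depends on $i=\theta_j$ and on the domain.

Let $\mu_{i,s}$ be the law of a random set that contains $i$ and contains each other element independently with probability $s$. Let $\delta_A$ denote a point mass, and put $q=1/(400(1+R))$. Choose a row of the following table according to a term that attains the minimum in $R$.

| Case | Active source law | Active target law |
|---|---|---|
| (a) $R=\log K$ | $(\mu_{i,q}+r\,\delta_{[M]\setminus\{i\}})/(1+r)$ | $w\,\delta_{[M]}+(1-w)\,\delta_\emptyset$ |
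| (b) $R=\epsilon/\alpha$ | $\mu_{i,q}$ | $\delta_\emptyset$ |
| (c) $R=k/N$ | $(1-q)\,\mu_{i,q}+q\,\delta_{[M]}$ | $w\,\mu_{i,s}+(1-w)\,\delta_\emptyset$ |

In (a), take $r=q-q^2$ and $w=q/(1+r)$. In (c), take
$$s=\frac{1+q-q^2}{2-q}\in[1/2,1],\qquad w=\frac{q(2-q)}s\le4q.$$
In (a) and (b), $Q$ does not depend on $\theta$, so it may be given to the learner. In (c), $k$ is finite.

**Lemma A.2.** These tasks are $\alpha$-aligned and satisfy part 3 of Theorem 4.1.

*Proof.* Two hypotheses with distinct $j$th coordinates agree at $(j,A,\sigma)$ exactly when $A$ contains both coordinates. For an active example, the probability of this depends only on whether one of the two coordinates equals $i$. We list the two probabilities, first when one does and then when neither does.

- In (a), they are $(w,w)$ in both domains.
- In (c), they are $\big(q(2-q),\,q(1+q-q^2)\big)=(ws,ws^2)$ in both domains.
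- In (b), they are $(q,q^2)$ in the source and $(0,0)$ in the target. The divergence is therefore at most $4\epsilon q\le\epsilon/R=\alpha$.

If $\alpha=0$, we are in case (a) or (c). Since $\sigma$ is uniform and independent of $(j,A)$, the law of $(g(X),h(X))$ is determined by the probability that $g$ and $h$ agree. ∎

**Proof of Theorem 4.1.** Only part 2 remains. Draw $\theta$ uniformly and fix a block $j$. We show that any guess of $\theta_j$ is correct with probability at most $1/4$. Give the learner the other coordinates of $\theta$, and also the block, activity and mixture component of every example. This information is independent of $\theta_j$.

Let $E$ be the event that block $j$ contains an active labeled target example, or a source example from the component $\delta_{[M]\setminus\{i\}}$. The first has probability at most $4\epsilon m/d\le0.002$. The second occurs only in (a), where it has probability at most $4\epsilon nq/d\le0.001$.

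Outside $E$, only two kinds of example have a law that depends on $\theta_j$:

- $N_1$ source examples from $\mu_{\theta_j,q}$, all labeled $\sigma(0)$;
- in case (c), $N_2$ unlabeled target examples from $\mu_{\theta_j,s}$.

The likelihood $\mu_{i,s}(A)=\mathbf 1[i\in A]\,s^{|A|-1}(1-s)^{M-|A|}$ depends on $i$ only through the indicator. So the posterior of $\theta_j$ is uniform on the intersection of these sets.

Put $\xi=q^{N_1}s^{N_2}$, omitting the second factor in (a) and (b). Given the extra information, the intersection has size $1+\mathrm{Bin}(M-1,\xi)$. A guess is then correct with probability at most
$$\mathbb E\,\frac1{1+\mathrm{Bin}(M-1,\xi)}=\frac{1-(1-\xi)^M}{M\xi}\le\frac1{M\xi}.$$

We have $\log(1/q)\le10\log(2+R)$, and in (c) also $wk\le N/100$. Hence
$$\mathbb E\log(1/\xi)\le\frac{4\epsilon}d\Big(10\,n\log(2+R)+\frac{N\log2}{100}\Big)\le0.05\log K.$$
By Markov's inequality, $\xi\ge K^{-1/2}$ with probability at least $0.9$. The probability of a correct guess is therefore at most $0.003+0.1+\sqrt K/(K-1)\le1/4$.

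Let $F$ be the fraction of pairs $(j,\sigma)$ for which $\hat h(j,\emptyset,\sigma)=\sigma(\theta_j)$. Each such prediction is a guess of $\theta_j$, so $\mathbb EF\le1/4$. Thus $F<1/2$ with probability at least $1/2$. The target gives mass at least $2\epsilon$ to $\{A=\emptyset\}$, uniformly over $(j,\sigma)$. So $\mathrm{er}_T(\hat h)>\epsilon$ with probability at least $1/2$ on average over $\theta$, and hence for some $\theta$. ∎

### A.2 Proof of the upper bound

Let $\mathcal H$ have Natarajan dimension at most $d$. We use four published results.

**(F1)** [19] The class $\mathcal H$ has at most $(esK^2/d)^d$ restrictions to any $s\ge d$ points.

This has two standard consequences. First, the sets $\{h\ne f\}$ have VC dimension at most $Cd\log K$. Second, if $G\subseteq\mathcal H$ has pairwise disagreement greater than $\zeta\in(0,1)$ under some distribution, then $\log|G|\le Cd\log(K/\zeta)$. For the latter, apply (F1) to $\lceil2\zeta^{-1}\log|G|\rceil$ random points, which separate all pairs of a finite $G$ with positive probability.

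**(F2)** [20, Theorem 5.1] Consider a set family with growth function $\Pi$, and let $\hat Q$ be the empirical measure of $k$ draws from $Q$. Put $v=\log(80\,\Pi(2k))/k$. With probability at least $0.9$, every set $A$ in the family satisfies $|\hat Q(A)-Q(A)|\le C(\sqrt{vQ(A)}+v)$.

**(F3)** [14] For a class of binary vectors of VC dimension at most $d$, there is a rule for predicting any one coordinate from the others that errs on at most $d$ coordinates of each vector in the class.

**(F4)** [12, Lemma 2.1] Consider a realizable binary class of VC dimension $V$, and run the same empirical risk minimizer on two independent samples of size $n$. The expected mass on which both outputs err is at most $CV/n$.

The next lemma controls repeated mistakes. Its sample size does not depend on $K$.

**Lemma A.3.** Fix $g\in\mathcal H$ with $\mathrm{er}(g)\le5\eta$. Let $\widehat{\mathrm{er}}$ be the empirical error on $b$ source examples. Suppose that $0<\gamma\le1$ and $u:=b\eta\ge C_0d\gamma^{-4}$. With probability at least $1-4e^{-\gamma^2u/1280}$,
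$$\mathrm{same}(g,h)\le\widehat{\mathrm{er}}(h)+\gamma\eta\qquad\text{for all }h\in\mathcal H.$$

*Proof.* Draw a ghost sample of size $b$. Let $E'$ be the event that, for some $h$, the number of ghost points with $h=g\ne f$ exceeds the number of original points with $h\neq f$ by more than $\gamma u/2$. For fixed $h$, the ghost count has variance at most $5u$. By Chebyshev's inequality, the conclusion of the lemma fails with probability at most $2\Pr(E')$.

Fix the points $x_1,\dots,x_{2b}$, and assign one member of each pair $(x_i,x_{b+i})$ to the ghost sample at random. Let $J=\{i:g(x_i)\ne f(x_i)\}$. By a Chernoff bound, we may assume $|J|\le20u$ at a cost of $e^{-10u/3}$ in probability. Put
$$J_h=\{i\in J:h(x_i)\in\{f(x_i),g(x_i)\}\},\qquad y^h_i=\mathbf 1[h(x_i)=g(x_i)].$$
For $I\subseteq J$, the class $\{y^h|_I: I\subseteq J_h\}$ has VC dimension at most $d$. Indeed, any set it shatters is Natarajan-shattered with the labels of $f$ and $g$. Fix a rule from (F3) for each $I$.

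Let $s=\lceil80d/\gamma\rceil$. For each $I\subseteq J$ with $|I|\le s$ and each $y\in\{0,1\}^I$, define $\phi\in\{0,1\}^{2b}$ as follows. It equals $y$ on $I$ and $0$ outside $J$. At $i\in J\setminus I$, it is the prediction made from $y$ by the rule for $I\cup\{i\}$. For $C_0$ large enough, the number of these vectors is at most
$$(40eu/s)^s\le e^{\gamma^2u/1280}.$$

For each $h$, some $\phi$ agrees with $y^h$ on all but $\gamma u/4$ indices of $J_h$. If $|J_h|\le s$, take $I=J_h$. Otherwise take a uniform $s$-subset $I$ of $J_h$ and $y=y^h|_I$. By (F3) and symmetry, the expected number of disagreements on $J_h$ is at most $|J_h|\,d/(s+1)\le\gamma u/4$.

Outside these exceptional indices,
$$\mathbf 1[h(x_i)=g(x_i)\ne f(x_i)]\ \le\ \phi_i\ \le\ \mathbf 1[h(x_i)\ne f(x_i)].$$
So on $E'$, the ghost sum of some $\phi$ exceeds its original sum by at least $\gamma u/4$. For fixed $\phi$, this difference is a sum of at most $20u$ independent signs. Hoeffding's inequality bounds the probability by $e^{-\gamma^2u/640}$. A union bound over $\phi$ finishes the proof. ∎

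**Proof of Proposition 5.1.** We choose $C_1$ large and then $\gamma_0$ small. The stage uses at most $(t_0+2)b$ examples, which is within the stated bound.

Put $u=b\eta$. Since $\log K\ge\gamma^{-6}$, we have $u\ge\ell d\gamma^{-9/2}$, so the sample size condition of Lemma A.3 holds. Call a probability *negligible* if it is at most $4e^{-\gamma^2u/1280}$. In particular, $e^{-\Lambda}$ is negligible. We will discard $O(1/\gamma)$ events of negligible conditional probability. Their total probability is at most $10^{-\ell}$ for small $\gamma_0$.

We repeatedly use the following consequence of (3):
$$\min\{\rho(g,h),\hat\rho(g,h)\}\le7\eta\quad\Longrightarrow\quad|\hat\rho(g,h)-\rho(g,h)|\le10\gamma\eta.\tag{5}$$

*Analysis of Step 1.* Let $r$ be the least grid value with $r\ge\hat\rho(g_1,f)$. Then $f\in\mathcal H_r$ and $r\le\mathrm{er}(g_1)+11\gamma\eta$. By Lemma A.3, except with negligible probability, every $h\in\mathcal H_r$ has $\mathrm{same}(g_1,h)\le\gamma\eta$. Equations (2) and (5) then give $\mathrm{lost}(g_1,h)\le22\gamma\eta$.

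Hence two members of $\mathcal H_r$ disagree on mass at most $44\gamma\eta$ outside $W_1=\{g_1\ne f\}$. If their $\hat\rho$-distance exceeds $55\gamma\eta$, then their $\rho$-distance exceeds $45\gamma\eta$. In that case $P(W_1)>0$, and they disagree with probability greater than $\gamma/4$ under $P(\cdot\mid W_1)$.

By (F1) and $1/\gamma\le K$, a maximal $55\gamma\eta$-separated subset of $\mathcal H_r$ has size at most $e^{L/2}$. So the required net exists for this $r$, and $G$ contains some $\tilde f$ with
$$\mathrm{er}(\tilde f)\le65\gamma\eta,\qquad\pi_1(\tilde f)\ge(\gamma/5)e^{-L/2}\ge e^{-L}.$$

*Analysis of Step 2.* Define the nonnegative potential
$$\Psi_t=\log\frac1{\pi_t(\tilde f)}+\beta\,\mathrm{er}(g_t).$$
We have $\Psi_1\le9L$. Condition on a history with $\Psi_t\le9L$ and $\mathrm{er}(g_t)\ge\eta$. We show that $\Psi_{t+1}\le\Psi_t-\Lambda/2$ outside a constant number of negligible events.

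The bound on $\Psi_t$ gives $\mathrm{er}(g_t)\le4.5\eta$. Let $W_t=\{g_t\ne f\}$. Let $B$ consist of the $h\in G$ that have $\mathrm{gain}(g_t,h)\le p\eta$ and are correct on at least $u/4$ batch points in $W_t$. Each of the following fails with negligible probability:

1. $\tilde f\in V_t$.
2. At least $u/2$ batch points lie in $W_t$.
3. $\mathrm{same}(g_t,h)\le131\gamma\eta$ for all $h\in V_t$.
4. $\pi_t(B)\le e^{-2\Lambda}$.

Items 1 and 2 follow from Chernoff bounds, and item 3 from Lemma A.3. For item 4, each fixed $h$ lies in $B$ with probability at most
$$\Pr\big(\mathrm{Bin}(b,p\eta)\ge u/4\big)\le(4ep)^{u/4}\le\gamma^{u/8}\le e^{-3\Lambda}.$$
Since $\pi_t$ is fixed before the batch is drawn, Markov's inequality gives item 4.

Assume items 1–4. Members of $V_t$ make at most $130\gamma u\le u/4$ mistakes. By item 2, every $h\in V_t$ with $\mathrm{gain}(g_t,h)\le p\eta$ belongs to $B$.

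Let $\lambda=\log\big(\pi_{t+1}(g_{t+1})/\pi_t(g_{t+1})\big)$. Over the draw of $g_{t+1}$,
$$\Pr(\lambda<-\Lambda)\le e^{-\Lambda},\qquad\Pr(g_{t+1}\in B,\ \lambda<\Lambda)\le e^{\Lambda}\pi_t(B)\le e^{-\Lambda}.$$
Discard both events. If $g_{t+1}\in B$, then $\lambda\ge\Lambda$. Otherwise $\lambda\ge-\Lambda$ and $\beta\,\mathrm{gain}(g_t,g_{t+1})\ge\beta p\eta=2\Lambda$. In either case,
$$\lambda+\beta\,\mathrm{gain}(g_t,g_{t+1})\ge\Lambda.\tag{6}$$

Applying (4) to both $\tilde f$ and $g_{t+1}$ cancels the normalizer:
$$\log\frac{\pi_{t+1}(\tilde f)}{\pi_t(\tilde f)}=\lambda+\beta\big[\hat\rho(g_t,g_{t+1})-\hat\rho(g_t,\tilde f)\big].\tag{7}$$
By (5) and the triangle inequality, $\hat\rho(g_t,\tilde f)\le\mathrm{er}(g_t)+75\gamma\eta$. The left side of (7) is at most $\Psi_t-\beta\,\mathrm{er}(g_t)$. Therefore
$$\beta\hat\rho(g_t,g_{t+1})\le9L+\Lambda+150\gamma L\le10L,$$
that is, $\hat\rho(g_t,g_{t+1})\le5\eta$. We may now apply (5) to this pair. Together with (2) and item 3, it gives
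$$\hat\rho(g_t,g_{t+1})\ge\mathrm{er}(g_{t+1})+\mathrm{gain}(g_t,g_{t+1})-141\gamma\eta.$$
Substituting into (7) and using (6), we obtain
$$\Psi_t-\Psi_{t+1}\ \ge\ \lambda+\beta\,\mathrm{gain}(g_t,g_{t+1})-216\beta\gamma\eta\ \ge\ \Lambda-432\gamma L\ \ge\ \Lambda/2.$$

Since $t_0\Lambda/2>9L$, this decrease cannot occur in all $t_0$ rounds. So some iterate has error below $\eta$.

*Analysis of Step 3.* By Chernoff bounds, outside $O(1/\gamma)$ negligible events, that iterate makes fewer than $1.5u$ mistakes, while every iterate with error above $2\eta$ makes more. The output therefore has error at most $2\eta$. ∎

**Proof of Theorem 4.2.** Let $R_0\ge\gamma_0^{-6}$ be a large universal constant.

*Case $R'\ge R_0$.* Put $\gamma=(R')^{-1/6}$. Let $\hat\rho$ be the empirical disagreement on $\lceil R'N'\rceil\le k$ unlabeled target points. Apply (F2) to the sets $\{g\ne h\}$. By (F1) and $R'\le\log K$, we have $v\le C\epsilon/R'$. Also $\alpha\le\epsilon/R'$. So with probability at least $0.9$, on all of $\mathcal H\times\mathcal H$,
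$$|\hat\rho-\rho|\le C(R')^{-1/2}(\epsilon+\rho)\le\gamma(\epsilon/4+\rho).$$
Thus (3) holds for every $\eta\ge\epsilon/4$.

Let $\eta_\ell=2^{\ell-3}\epsilon$, and let $\ell_0$ be the least index with $4\eta_{\ell_0}\ge1$. Start from any hypothesis, and run the stages $\ell=\ell_0,\dots,1$ at scales $\eta_\ell$. Since $2\eta_\ell=4\eta_{\ell-1}$, the output of each successful stage is a valid input to the next.

The total failure probability is at most $0.1+\sum_{\ell\ge1}10^{-\ell}<1/3$. The final source error is at most $\epsilon/2$, so the target error is at most $\epsilon$ by (1). The number of source examples is at most
$$\sum_{\ell\ge1}\frac{C\ell d\log K}{\eta_\ell\log(1/\gamma)}=O\Big(\frac N{\log R'}\Big).$$

*Case $R'<R_0$.* It suffices to use $O(N)$ examples, and we take the majority vote of [11, 12]. Let $h_1,h_2,h_3$ be consistent hypotheses chosen by one rule from three independent source samples of size $\lceil CN\rceil$. Let $E_{ij}=\{h_i\ne f,\ h_j\ne f\}$. For any distribution $\mu$,
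$$\mu(E_{ij})\le\rho_\mu(h_i,f)+\rho_\mu(h_j,f)-\rho_\mu(h_i,h_j)\le2\mu(E_{ij}).$$
Hence $Q(E_{ij})\le2P(E_{ij})+3\alpha$. The majority vote differs from $f$ only on $\bigcup_{i<j}E_{ij}$. By (1), its target error is at most $2\sum_{i<j}P(E_{ij})+10\alpha$.

Apply (F4) to the class $\{\mathbf 1[h\ne f]\}$ with target function $0$. Its VC dimension is $O(d\log K)$. For $C$ large enough, Markov's inequality gives $2\sum_{i<j}P(E_{ij})\le\epsilon/2$ with probability at least $2/3$. Since $10\alpha\le\epsilon/2$, the learner succeeds. ∎

### A.3 Discussions

**Which unlabeled data help.** Knowing $Q$ saves only a factor of order $\log\log K$ on the class of Theorem 4.1. Knowing $P$ removes the dependence on $K$ when $\alpha\le\epsilon/20$. To see this, run the learner of Lemma A.1 on $O(d/\epsilon)$ source examples, and replace its output by the nearest member of $\mathcal H$ under $\rho_P$, as in [13]. This at most doubles the source error, and (1) then applies.

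**What remains open.** When $\epsilon<1/K$ and $N<k<N'\log K$, our two bounds can differ, because one contains $k/N$ and the other $k/N'$. We do not treat label noise, and we make no claim of computational efficiency.
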